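\documentclass[journal, onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Leave-One-Out Learning with Log-Loss Against Hypotheses that Read the Other Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leave-one-out learning of an individual sequence of $N$ outcomes from an alphabet of $m$ letters, when the hypotheses may also look at the outcomes that were not left out. Two-sided context models, Markov random fields and nearest-neighbor rules are of this kind. Without a restriction, a class of two such hypotheses can be unlearnable. We prove that if each of $K$ hypotheses reads at most $k$ outcomes per prediction, then the min-max log-loss regret is at most $\frac{(2k+1)\log K}{N}$. The positions that are read may differ between hypotheses and may be chosen adaptively. No stability, mixing or positivity is assumed. Together with a lower bound, this shows that the worst regret over such classes is $\min\{\frac{(k+1)\log K}{N},\log m\}$ up to a factor of two. The proof rests on a new inequality for the erasure entropy, and does not give an efficient learner. We also show that stability cannot replace locality. For binary outcomes and hypotheses of total influence at most $\sigma$, where $1\le\sigma\le N/\log_2K$, the worst regret is of order $(\sigma\log K/N)^{2/3}$.
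\end{abstract}

\section{Introduction}

Much of universal prediction rests on one fact: under log-loss, a Bayesian mixture of $K$ sequential predictors has normalized regret at most $\frac{\log K}{N}$ on every sequence \cite{merhav,cbl}. It does not matter how the predictors use the past. For this reason the individual-sequence theory extends easily from memoryless models to models with memory, and allows universal predictors to be combined with each other.

Fogel and Feder \cite{ff} proposed the leave-one-out regret as the batch counterpart of this theory. Each outcome is hidden in turn and predicted from all the others, and the average loss is compared to that of the best hypothesis. Their definition allows hypotheses of the form $p_\theta(y_t|x_t,z^{N\setminus t})$, which see the other examples. All the classes they analyze, however, have the form $p_\theta(y_t|x_t)$. Many natural references do use the other outcomes. A masked symbol is predicted from its two-sided context, a pixel from its neighbors, and a label from the labels of nearby points. We ask whether the mixture bound has an analog for such hypotheses.

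In full generality it does not. Let one hypothesis fill in a hidden bit so that the parity of the sequence is even, and let another make it odd. On every sequence one of them has zero loss. On a uniformly random sequence, every learner loses at least $\log 2$ per outcome on average. The difficulty is that leave-one-out predictions can depend on each other in cycles, so their product is not a probability and there is no chain rule to mix with.

The parity hypotheses read the entire sequence. Our main result is that the number of outcomes read per prediction is enough to control the regret. If this number is at most $k$, the mixture bound survives with a factor $2k+1$, and a factor $k+1$ is unavoidable. Each hypothesis may have its own dependency graph, the graph may depend on the outcomes, and a single outcome may be read by all the other predictions.

\section{Previous Works}

\subsection{Leave-One-Out Learning}

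Leave-one-out guarantees for individual sequences go back to the one-inclusion graph \cite{hlw}, and were used for density estimation and regression in \cite{fw}. For log-loss, \cite{ff} treats the multinomial class and classes of finite VC-dimension, the latter through a sequential mixture over finitely many partitions of the features. Recent work on finite classes includes multiplicative oracle inequalities \cite{qx}, an $O(\frac{\log K}{N})$ bound for exponential weights under bounded, Lipschitz and strongly convex losses \cite{hrw}, and the min-max rate of proper rules under bounded losses \cite{gq}. In these results the prediction of a reference hypothesis does not depend on the other outcomes. In our terms they concern the case $k=0$.

\subsection{Two-Sided Models}

The leave-one-out log-loss is the negative logarithm of Besag's pseudo-likelihood \cite{besag}. Its smallest possible expectation is the erasure entropy of Verd\'u and Weissman \cite{vw}. Two-sided contexts are the basis of universal denoising \cite{dude}, where the analysis uses the independence of the channel noise. Ordentlich \cite{ord} showed that choosing between two arbitrary denoisers by their estimated losses can fail.

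Random fields have been learned from a single realization under stochastic assumptions. Csisz\'ar and Talata \cite{ct} estimate the neighborhood of a field on a lattice. Dagan et al.\ \cite{dddk} estimate the interaction matrix of an Ising model, with an error governed by the metric entropy of the candidates, assuming bounded total interaction at each site.

\subsection{Choosing Among Learning Rules}

For i.i.d.\ data, the leave-one-out estimate of the error of a $k$-nearest-neighbor rule has mean squared deviation $O(k/N)$ \cite{rw,dw}. Sharp moment bounds for uniformly stable rules were obtained in \cite{nn}. These results evaluate one rule. Oracle inequalities for several rules usually hold out part of the sample, and so compare to rules trained on fewer examples; see, e.g., \cite{mal}. Holding out can be avoided in special models, such as least squares projections under Gaussian noise \cite{lb}. We are not aware of an earlier bound of order $\frac{k\log K}{N}$ for arbitrary local hypotheses and individual sequences.

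\section{Contributions and Paper Outline}

Throughout, the alphabet is finite and computation is unrestricted. We obtain the following results.

\begin{enumerate}
\item \emph{Local hypothesis classes.} For $K$ hypotheses that read at most $k$ outcomes per prediction, the min-max regret is at most $\frac{(2k+1)\log K}{N}$. The bound extends to countable classes with any prior. Some classes have regret exactly $\frac{(k+1)\log K}{N}$.

\item \emph{Consequences.} If the data come from one of $K$ Markov random fields of degree at most $k$, their conditional distributions can be predicted from one realization with average divergence at most $\frac{(2k+1)\log K}{N}$, at any interaction strength. For i.i.d.\ data, the risk of the best of $K$ $k$-nearest-neighbor rules can be matched up to the same term, at the same sample size and in any feature space.

\item \emph{Other losses.} For the same classes, the regret is at most $\frac{(2k+1)\log K}{\eta N}$ under continuous $\eta$-exp-concave losses on a compact convex set. For binary outcomes and randomized learners, it is at most $\sqrt{(2k+1)\log K/N}$ under the $0$--$1$ loss.

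\item \emph{Bounded influence.} Suppose instead that the outcomes are binary, and that changing one outcome changes the losses at the other positions by at most $\sigma$ in total, where $1\le\sigma\le N/\log_2K$. Then the worst regret is of order $(\sigma\log K/N)^{2/3}$.
\end{enumerate}

Section \ref{sec_def} defines the problem. Sections \ref{sec_local}--\ref{sec_influence} present the four results in this order, and Section \ref{sec_conc} lists what remains open. All proofs are in the appendix.

\section{Formal Problem Definition and Notations}
\label{sec_def}

Fix the features $x^N$ and an alphabet $\Y$ of $m\ge2$ letters. A \emph{predictor} $p$ assigns a distribution $p_t(\cdot|y^{N\setminus t})$ on $\Y$ to every position $t$ and every value of the other outcomes. It may depend on $x^N$ and $t$ in any way. When the features are distinct, this is the form $p(\cdot|x_t,z^{N\setminus t})$ of \cite{ff}; for a plain sequence, take $x_t=t$. The total loss of $p$ is
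\begin{equation*}
L_p(y^N)=-\sum_{t=1}^N\log p_t(y_t|y^{N\setminus t}).
\end{equation*}
The learner $q$ and the hypotheses $p_\theta$, $\theta\in\Theta$, are all predictors. We write $L_\theta$ for the loss of $p_\theta$. The min-max regret is
\begin{equation*}
R^*_{loo}(\Theta)=\min_q\ \max_{y^N}\ \sup_{\theta\in\Theta}\ \frac{L_q(y^N)-L_\theta(y^N)}{N},
\end{equation*}
where pairs with $L_\theta(y^N)=\infty$ are ignored.

A hypothesis is \textbf{$k$-local} if each of its $N$ predictions is computed by a decision tree of depth at most $k$. That is, to predict $y_t$ it reads at most $k$ other outcomes, one after another. Each position is chosen as a function of the values read so far, and the prediction is a function of all the values read. The trees may differ between positions and between hypotheses. Reading the features is free, and zero probabilities are allowed.

\subsection{Notations}

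Logarithms are natural unless a base is shown.

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$y_S$ & The outcomes at the positions $S\subseteq\{1,\dots,N\}$\\
$\ell_{\theta,t}(y^N)$ & The loss $-\log p_{\theta,t}(y_t|y^{N\setminus t})$ of $\theta$ at position $t$\\
$T_{\theta,t}(y^N)$ & The context: the set of positions that $\theta$ reads to predict $y_t$\\
$H,\ I,\ D(\cdot\|\cdot)$ & Entropy, mutual information and Kullback--Leibler divergence\\
$H^-(P)$ & The erasure entropy $\sum_t H(Y_t|Y^{N\setminus t})$ of $Y^N\sim P$\\
\hline
\end{tabular}
\end{center}

\section{Local Hypothesis Classes}
\label{sec_local}

\textbf{Setting}: All the hypotheses are $k$-local, for some $0\le k<N$.

One case is easy. Suppose that all $K$ hypotheses use the same fixed context $T_t$ of size $k$ at each position. Order the positions at random, as in the coding lemma of \cite{ppz}, and run a sequential mixture on the positions that come after their whole context. Each position qualifies with probability $\frac1{k+1}$. Averaging its predictions over the orders in which it qualifies gives regret at most $\frac{(k+1)\log K}{N}$.

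This argument fails when the contexts differ, since the qualifying positions then depend on the hypothesis. For non-adaptive contexts one can take their union, but this replaces $k$ by $Kk$. One can also hold out a random fraction $\tau$ of the positions, and let a hypothesis predict uniformly when its context meets them. This gives $\frac{\log K}{\tau N}+\tau k\log m$, which for $k\ge1$ is at best of order $N^{-1/2}$.

\textbf{Main Results}: Neither loss is necessary.

\begin{theorem}
\label{thm_main}
Let $\Theta$ be a finite or countable class of $k$-local hypotheses, and let $w$ be a probability distribution on $\Theta$. There is a learner $q$ such that for every $y^N$,
\begin{equation*}
L_q(y^N)\le-(2k+1)\log\sum_{\theta\in\Theta}w(\theta)\exp\left(-\frac{L_\theta(y^N)}{2k+1}\right).
\end{equation*}
In particular, $L_q\le L_\theta+(2k+1)\log\frac1{w(\theta)}$ for every $\theta$. If $|\Theta|\le K$, then
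\begin{equation*}
R^*_{loo}(\Theta)\le\frac{(2k+1)\log K}{N}.
\end{equation*}
\end{theorem}

For $k=0$ this is the classical mixture bound. The next theorem shows that it cannot be improved by more than a factor of two.

\begin{theorem}
\label{thm_lower}
If $r\ge1$ is an integer and $r(k+1)\le N$, there is a class of $K=m^r$ $k$-local hypotheses with $R^*_{loo}=\frac{(k+1)\log K}{N}$. For all $m,K\ge2$ and $0\le k<N$, the supremum of $R^*_{loo}$ over classes of at most $K$ $k$-local hypotheses lies between $\frac12$ and $2$ times
\begin{equation*}
\min\left\{\frac{(k+1)\log K}{N},\ \log m\right\}.
\end{equation*}
\end{theorem}

To prove Theorem \ref{thm_main} we pass to the dual problem, in which the outcomes are drawn from an arbitrary joint distribution. This step is a standard use of the minimax theorem.

\begin{lemma}
\label{lem_dual}
Let $\Phi$ be a real function on a nonempty set $\Omega\subseteq\Y^N$. Then
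\begin{equation*}
\min_q\max_{y^N\in\Omega}\left[L_q(y^N)-\Phi(y^N)\right]=\max_P\left[H^-(P)-\E_P\Phi\right],
\end{equation*}
where $P$ ranges over the distributions on $\Omega$.
\end{lemma}

The main step is the following inequality. It limits how much side information can help to fill in erasures, when each prediction may use only a few symbols.

\begin{theorem}
\label{thm_entropy}
Let $\theta$ be a random element of a countable class of $k$-local hypotheses, jointly distributed with $Y^N\sim P$ in any way. Then
\begin{equation*}
H^-(P)\le\E L_\theta(Y^N)+(2k+1)\,I(\theta;Y^N).
\end{equation*}
In particular, let $\theta$ be any discrete random variable, and let $T_t(\theta)$ be sets of at most $k$ positions other than $t$. Then
\begin{equation*}
\sum_{t=1}^NH(Y_t|Y^{N\setminus t})\le\sum_{t=1}^NH(Y_t|\theta,Y_{T_t(\theta)})+(2k+1)\,I(\theta;Y^N).
\end{equation*}
\end{theorem}

The proof fixes a position and erases the other outcomes one at a time. It tracks the advantage of the hypothesis over the Bayes predictor, counted only on the event that the context is still intact. This is related to the use of sleeping experts in \cite{fssw}.

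An erasure cannot help the Bayes predictor by itself, so the advantage can drop only because the event shrinks. Shrinking has two effects. It discards the advantage on the removed part of the event. It also tells the Bayes predictor that the erased position was not in the context. The second effect has to be summed over up to $N-1$ positions, and the next lemma shows that the sum costs only a factor $k$.

\begin{lemma}
\label{lem_sets}
Let $T$ be a random subset of a finite set $S$ with $|T|\le k$, and let $B$ be a random variable with finitely many values. Then
\begin{equation*}
\sum_{j\in S}\Pr(j\notin T)\,D\left(P_{B|j\notin T}\,\|\,P_B\right)\le k\,I(T;B).
\end{equation*}
\end{lemma}

When $T$ is a single point, the lemma amounts to Vontobel's concavity theorem for the Bethe entropy on the simplex \cite{vontobel}.

\textbf{Discussion}: The bound does not depend on the alphabet size, on the smallest assigned probability, or on the number of predictions that read a given outcome. Changing one outcome may therefore change the loss of a hypothesis by an arbitrary amount. The learner is a solution of a convex feasibility problem with one constraint for each sequence $y^N$. We do not know how to compute it efficiently.

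\section{Random Fields, Contexts and Nearest Neighbors}
\label{sec_examples}

\textbf{Random fields}: A distribution on $\Y^N$ is a Markov random field of degree at most $k$ if, for some graph of maximal degree at most $k$, the conditional law of each outcome given the others depends only on its neighbors. These conditional laws form a $k$-local hypothesis.

\begin{corollary}
\label{cor_mrf}
For any $K$ Markov random fields $P_1,\dots,P_K$ of degree at most $k$, possibly on different graphs, there is a learner $q$ with
\begin{equation*}
\max_\theta\ \frac1N\sum_{t=1}^N\E_{P_\theta}D\left(P_\theta(\cdot|Y^{N\setminus t})\,\big\|\,q_t(\cdot|Y^{N\setminus t})\right)\le\frac{(2k+1)\log K}{N}.
\end{equation*}
If $K=m^r$ and $r(k+1)\le N$, there are such fields for which the left side is at least $\frac{(k+1)\log K}{N}$ for every $q$.
\end{corollary}

Unlike \cite{dddk}, this allows interactions of any strength and order, including hard constraints. Its conclusion concerns prediction, rather than recovery of the interactions.

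\textbf{Contexts at unknown distances}: View $y^N$ as a cyclic sequence. For a set $O\subseteq\{1,\dots,N-1\}$ of offsets, let $\hat H_O(y^N)$ be the conditional entropy of $y_t$ given $(y_{t+o})_{o\in O}$ when $t$ is uniform.

\begin{corollary}
\label{cor_context}
For every $k<N$ there is a learner $q$ such that for every $y^N$,
\begin{equation*}
\frac{L_q(y^N)}{N}\le\min_{|O|=k}\hat H_O(y^N)+\frac{(2k+1)(k+m^{k+1})\log(N+1)}{N}.
\end{equation*}
\end{corollary}

For $k\ge1$ the union of these contexts contains all the other positions, so the argument for a common context does not help.

\textbf{Learning rules}: A learning rule maps $N-1$ training examples and a test feature to a distribution on $\Y$. Its risk is its expected log-loss when the training and test examples are i.i.d. On given features $x^N$, it induces a hypothesis by training on the other examples. For instance, a $k$-nearest-neighbor rule that breaks ties by index and applies a fixed function to the $k$ labels induces a $k$-local hypothesis, whatever the metric.

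\begin{corollary}
\label{cor_rules}
Let $\Theta$ be a family of learning rules that induces, on every $x^N$, at most $K$ distinct hypotheses, all of them $k$-local. Assume that the rules and $\min_\theta L_\theta$ are measurable in the examples. Then there is a learning rule $\bar q$ such that for every distribution of the examples,
\begin{equation*}
\mathrm{Risk}(\bar q)\le\inf_{\theta\in\Theta}\mathrm{Risk}(\theta)+\frac{(2k+1)\log K}{N}.
\end{equation*}
For the $k$-nearest-neighbor rules given by all Mahalanobis metrics on $\mathbb R^d$, with one fixed function of the labels, one can take $\log K=\frac32d(d+1)\log N$, both here and in Theorem \ref{thm_main}.
\end{corollary}

Both sides are trained on the same number of examples. For a finite list of metrics, the bound does not involve the dimension of the features.

\section{Other Loss Functions}
\label{sec_losses}

\textbf{Setting}: Predictors now output actions $a$ and suffer a loss $\lambda(a,y)$. Locality and regret are defined as before.

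\begin{theorem}
\label{thm_losses}
Let $\Theta$ consist of $K\ge2$ $k$-local hypotheses.
\begin{enumerate}
\item Suppose that the actions form a compact convex subset of a Euclidean space, that $\lambda(\cdot,y)$ is real-valued and continuous, and that $e^{-\eta\lambda(\cdot,y)}$ is concave for all $y$, where $\eta>0$. Then the min-max regret is at most $\frac{(2k+1)\log K}{\eta N}$.
\item For binary outcomes and the $0$--$1$ loss, some randomized learner has expected regret at most $\sqrt{(2k+1)\log K/N}$ on every sequence. If $K=2^r$ and $r(k+1)\le N$, there is such a class for which every randomized learner has expected regret at least $\sqrt{r(k+1)/(24N)}$ on some sequence.
\end{enumerate}
\end{theorem}

\section{Comparison to Hypothesis Classes with Bounded Influence}
\label{sec_influence}

\textbf{Setting}: Leave-one-out estimates are usually controlled through stability. It is natural to ask whether many weak dependencies are as harmless as a few strong ones. A hypothesis has \textbf{total influence} at most $\sigma$ if its probabilities are positive and
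\begin{equation*}
\sum_{t\ne j}\left|\ell_{\theta,t}(y^N)-\ell_{\theta,t}(\tilde y^N)\right|\le\sigma
\end{equation*}
whenever $y^N$ and $\tilde y^N$ differ only at position $j$. It may read any number of outcomes.

\textbf{Results}: For fixed $K$ and $\sigma$ such classes are learnable, but at a slower rate.

\begin{theorem}
\label{thm_influence}
Let $K\ge2$ and $1\le\sigma\le N/\log_2K$. Every class of at most $K$ hypotheses of total influence at most $\sigma$ satisfies
\begin{equation*}
R^*_{loo}\le4\left(\frac{\sigma\log K}{N}\right)^{2/3}.
\end{equation*}
For $m=2$, some such class satisfies $R^*_{loo}\ge\frac1{50}\left(\frac{\sigma\log K}{N}\right)^{2/3}$.
\end{theorem}

The upper bound redraws outcomes with the Gibbs sampler instead of erasing them. The lower bound uses weak predictions of block parities. For $K=2$ and $\sigma=1$, the blocks have size of order $N^{1/3}$ and all the probabilities are $\frac12\pm O(N^{-1/3})$. The regret is then of the order that Theorem \ref{thm_main} gives for contexts of this size. Thus the factor $k$ is needed even for nearly uniform predictions.

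\section{Conclusions and Future Work}
\label{sec_conc}

The mixture bound of sequential prediction has a leave-one-out analog for hypotheses that read the other outcomes. In the worst case, its price is linear in the number of outcomes read per prediction. Bounded total influence gives the exponent $\frac23$ instead.

Several questions remain open. We do not know the best factor in Theorem \ref{thm_main}, which lies between $k+1$ and $2k+1$. The theorem uses one value of $k$ for the whole class, and it would be useful to charge each hypothesis according to its own context size. It would also be of interest to find a learner that runs in time polynomial in $N$ and $K$. Finally, kernel rules and soft attention average many local predictions without being local themselves, and our proof does not cover them.

\appendices
\section{Proofs}

\begin{IEEEproof}[Proof of Lemma \ref{lem_dual}]
For all $q$ and $P$ we have $\E_PL_q\ge H^-(P)$, so the left side is at least the right side, which we denote by $V$.

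For the converse, fix $0<\delta<1/m$ and consider only learners whose probabilities are all at least $\delta$. They form a compact convex set. The function $\E_P[L_q-\Phi]$ is continuous, convex in $q$ and linear in $P$, so the minimum and the maximum can be exchanged \cite{sion}. Given $P$, the learner $q_t=(1-m\delta)P(\cdot|y^{N\setminus t})+\delta$ satisfies $\E_PL_q\le H^-(P)-N\log(1-m\delta)$. Hence some learner $q^\delta$ satisfies
\begin{equation*}
L_{q^\delta}-\Phi\le V-N\log(1-m\delta)\quad\text{on }\Omega.
\end{equation*}
Let $q$ be a limit point of $q^\delta$ as $\delta\to0$. Since $e^{-L_q(y^N)}$ is continuous in $q$, we get $L_q-\Phi\le V$ on $\Omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem_sets}]
For a distribution $\rho$ on the subsets of $S$ of size at most $k$, let $\beta_j(\rho)$ be the probability that the subset omits $j$. Define
\begin{equation*}
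G(\rho)=k\sum_U\rho(U)\log\rho(U)-\sum_{j\in S}\beta_j(\rho)\log\beta_j(\rho).
\end{equation*}
We claim that $G$ is convex. By continuity, it is enough to check this where $\rho$ has full support. Write a direction in the simplex as $\rho f$, with $\E_\rho f=0$. The second derivative of $G$ in this direction is
\begin{equation*}
k\,\E_\rho f^2-\sum_{j\in S}\frac{\left(\E_\rho[f\,\one\{j\notin U\}]\right)^2}{\beta_j}.
\end{equation*}
Each numerator is a squared covariance, so it is at most $\beta_j(1-\beta_j)\E_\rho f^2$. Also, $\sum_j(1-\beta_j)=\E_\rho|U|\le k$. The second derivative is therefore nonnegative.

Jensen's inequality now gives $\E\,G(P_{T|B})\ge G(P_T)$, that is,
\begin{equation*}
k\,I(T;B)\ge\sum_{j\in S}\sum_b\Pr(B=b,\ j\notin T)\log\frac{\Pr(j\notin T|B=b)}{\Pr(j\notin T)}.
\end{equation*}
By Bayes' rule, the ratio equals $\Pr(B=b|j\notin T)/\Pr(B=b)$, which proves the lemma.
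\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_entropy}]
We may assume that $\E L_\theta(Y^N)<\infty$. Then all the expectations below are finite.

\textbf{Notations}: Fix a position $t$, and let $W$ be the set of the other positions. Write $B=Y_t$, $T=T_{\theta,t}(Y^N)$ and $p=p_{\theta,t}(\cdot|Y^{N\setminus t})$. For $S\subseteq W$, define the event
\begin{equation*}
A_S=\{T\subseteq S\}.
\end{equation*}
Given $\theta$ and $Y_S$, we can run the decision tree until it either stops or asks for a position outside $S$. Hence:
\begin{equation}
\label{eq_measurable}
\text{$(\theta,Y_S)$ determines whether $A_S$ holds, and on $A_S$ it determines $T$ and $p$.}
\end{equation}
Let $\pi_S$ be the conditional law of $B$ given $(\theta,Y_S)$. Let $r_S$ be the conditional law of $B$ given $Y_S$ and the event $A_S$; it is used only on that event. Define
\begin{equation*}
F(S)=\E\left[\one_{A_S}\log\frac{p(B)}{r_S(B)}\right],\qquad J(S)=\E\left[\one_{A_S}D(\pi_S\|r_S)\right].
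\end{equation*}
Since $A_W$ always holds,
\begin{equation}
\label{eq_top}
F(W)=H(Y_t|Y^{N\setminus t})-\E\,\ell_{\theta,t}(Y^N).
\end{equation}
By \eqref{eq_measurable} and the chain rule,
\begin{equation}
\label{eq_budget}
J(S)=\Pr(A_S)\,I(\theta;B|Y_S,A_S)\le I(\theta;B|Y_S,\one_{A_S})\le I(\theta;B|Y_S).
\end{equation}
Here the first information is conditioned on the event $A_S$, and the second on its indicator.

\textbf{The advantage is bounded by information}: On $A_S$, \eqref{eq_measurable} gives
\begin{equation*}
\E\left[\log\frac{p(B)}{r_S(B)}\,\Big|\,\theta,Y_S\right]=D(\pi_S\|r_S)-D(\pi_S\|p)\le D(\pi_S\|r_S).
\end{equation*}
On the same event, $|T|$ is a function of $(\theta,Y_S)$ with values in $[0,k]$. Therefore
\begin{equation}
\label{eq_first}
F(S)\le J(S),\qquad\E\left[\one_{A_S}|T|\log\frac{p(B)}{r_S(B)}\right]\le kJ(S).
\end{equation}

\textbf{Erasing one position}: Let $j\in S$. The event $A_S$ is the disjoint union of $A_S\cap\{j\in T\}$ and $A_{S\setminus j}$. Let $r_{S,j}$ be the conditional law of $B$ given $Y_S$ and the event $A_{S\setminus j}$. Then
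\begin{equation}
\label{eq_split}
\begin{split}
F(S)={}&\E\left[\one_{A_S}\one\{j\in T\}\log\frac{p(B)}{r_S(B)}\right]+\E\left[\one_{A_{S\setminus j}}\log\frac{r_{S,j}(B)}{r_S(B)}\right]\\
&+\E\left[\one_{A_{S\setminus j}}\log\frac{p(B)}{r_{S,j}(B)}\right].
\end{split}
\end{equation}
The third term is at most $F(S\setminus j)$, because $H(B|Y_S,A_{S\setminus j})\le H(B|Y_{S\setminus j},A_{S\setminus j})$. The sum of the first terms over $j\in S$ is at most $kJ(S)$, by \eqref{eq_first}.

For the second terms, condition on $A_S$ and on a value of $Y_S$. Under this conditioning, the law of $B$ is $r_S$, its law given $j\notin T$ is $r_{S,j}$, and $T$ is a function of $\theta$. By Lemma \ref{lem_sets} and data processing, still under this conditioning,
\begin{equation*}
\sum_{j\in S}\Pr(j\notin T)\,D(r_{S,j}\|r_S)\le k\,I(T;B)\le k\,I(\theta;B).
\end{equation*}
Average over $Y_S$ given $A_S$, and multiply by $\Pr(A_S)$. By the equality in \eqref{eq_budget}, the second terms also sum to at most $kJ(S)$.

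Summing \eqref{eq_split} over $j\in S$ and adding $F(S)\le J(S)$, we obtain
\begin{equation}
\label{eq_recursion}
(|S|+1)F(S)-\sum_{j\in S}F(S\setminus j)\le(2k+1)J(S)\le(2k+1)\,I(\theta;Y_t|Y_S).
\end{equation}

\textbf{Telescoping}: We average over subsets of each size, as in Han's inequalities \cite{han}. Let $f_i$ and $g_i$ be the averages of $F(S)$ and $I(\theta;Y_t|Y_S)$ over the subsets $S\subseteq W$ of size $i$, and put $f_{-1}=0$. Then \eqref{eq_recursion} gives
\begin{equation*}
(i+1)f_i-if_{i-1}\le(2k+1)g_i,\qquad i=0,\dots,N-1.
\end{equation*}
The left sides sum to $Nf_{N-1}=NF(W)$.

Now order all $N$ positions uniformly at random, and let $S_t$ be the set of positions before $t$. Its size is uniform on $\{0,\dots,N-1\}$, and given its size it is a uniform subset of $W$. Thus $\frac1N\sum_ig_i$ is the average of $I(\theta;Y_t|Y_{S_t})$ over the orders. By \eqref{eq_top},
\begin{equation*}
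H(Y_t|Y^{N\setminus t})-\E\,\ell_{\theta,t}(Y^N)\le\frac{2k+1}{N!}\sum_{\text{orders}}I(\theta;Y_t|Y_{S_t}).
\end{equation*}
For each order, the chain rule gives $\sum_tI(\theta;Y_t|Y_{S_t})=I(\theta;Y^N)$. Summing over $t$ proves the first inequality of the theorem. For the second, let $p_{\theta,t}$ be the conditional law of $Y_t$ given $\theta$ and $Y_{T_t(\theta)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_main}]
Put $c=2k+1$ and $\Phi=-c\log\sum_\theta w(\theta)e^{-L_\theta/c}$. Let $\Omega$ be the set where $\Phi$ is finite; there is nothing to prove outside it. Given $Y^N\sim P$ on $\Omega$, draw $\theta$ from
\begin{equation*}
\mu(\theta|y^N)=w(\theta)\exp\left(\frac{\Phi(y^N)-L_\theta(y^N)}{c}\right).
\end{equation*}
Then
\begin{equation*}
\E\,\Phi(Y^N)=\E L_\theta(Y^N)+c\,\E\log\frac{\mu(\theta|Y^N)}{w(\theta)}.
\end{equation*}
The last expectation is $I(\theta;Y^N)$ plus the divergence of the law of $\theta$ from $w$. Theorem \ref{thm_entropy} therefore gives $\E_P\Phi\ge H^-(P)$ for every $P$. By Lemma \ref{lem_dual}, some learner satisfies $L_q\le\Phi$. The other claims follow by keeping one term of the sum, and by taking $w$ uniform.
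\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_lower}]
Identify $\Y$ with the integers modulo $m$, and choose $r$ disjoint blocks of $k+1$ positions. Let $\Theta=\Y^r$. In block $i$, the hypothesis $\theta$ gives probability one to the letter that makes the sum of the block equal to $\theta_i$. Outside the blocks it predicts uniformly. These hypotheses are $k$-local.

On every sequence, exactly one hypothesis has finite loss, and that loss is $(N-r(k+1))\log m$. The uniform learner always loses $N\log m$. Under uniformly random outcomes, no learner has a smaller expected loss. Hence
\begin{equation*}
NR^*_{loo}=r(k+1)\log m=(k+1)\log K.
\end{equation*}

For general $K$, the upper bound follows from Theorem \ref{thm_main} and from the uniform learner. If $K\ge m$, use the construction with $r=\min\{\lfloor\log_mK\rfloor,\lfloor N/(k+1)\rfloor\}$, and recall that $\lfloor x\rfloor\ge x/2$ for $x\ge1$. If $K<m$, use it with $r=1$ on a sub-alphabet of $K$ letters, with an arbitrary fixed prediction whenever another letter is read. This gives regret at least $\frac{(k+1)\log K}{N}$.
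\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor_mrf}]
Let $p_{\theta,t}$ be the conditional law of $Y_t$ given its neighbors under $P_\theta$, defined arbitrarily on contexts of probability zero. The sum of the expected divergences equals $\E_{P_\theta}[L_q-L_\theta]$, so Theorem \ref{thm_main} gives the upper bound.

For the lower bound, use the blocks of the previous proof, and let $P_\theta$ be uniform on the sequences whose block sums are $\theta$. This is a Markov random field on disjoint cliques of size $k+1$ and isolated vertices. The average of the $P_\theta$ is uniform. Hence the average of $\E_{P_\theta}[L_q-L_\theta]$ over $\theta$ is at least $r(k+1)\log m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor_context}]
For each set $O$ of $k$ offsets and each empirical distribution of $N$ points in $\Y^{k+1}$, take the hypothesis that reads the offsets $O$ and predicts with the corresponding conditional distribution. It predicts uniformly in contexts of empirical probability zero. There are at most $N^k(N+1)^{m^{k+1}}$ such hypotheses. For every $y^N$ and $O$, one of them has loss $N\hat H_O(y^N)$. Now apply Theorem \ref{thm_main}.
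\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor_rules}]
For every $x^N$, Theorem \ref{thm_main} gives a learner with
\begin{equation*}
L_q\le\Phi:=\min_\theta L_\theta+(2k+1)\log K.
\end{equation*}
The pairs $(e^{-\Phi},q)$ satisfying $e^{-L_q}\ge e^{-\Phi}$ form a compact subset of a finite-dimensional cube. Thus $q$ can be chosen as a Borel function of $e^{-\Phi}$, for example the lexicographically smallest solution.

For each $t$, define a learning rule by inserting the test feature at position $t$ of the training sequence and predicting with $q_t$. Let $\bar q$ be the average of these $N$ rules. By convexity of the loss, and since the examples are i.i.d.,
\begin{equation*}
N\,\mathrm{Risk}(\bar q)\le\E L_q\le\E L_\theta+(2k+1)\log K=N\,\mathrm{Risk}(\theta)+(2k+1)\log K
\end{equation*}
for every $\theta$.

A squared Mahalanobis distance $(x-x')^\top M(x-x')$ is linear in the symmetric matrix $M$, which has $s=d(d+1)/2$ free entries. All the neighbor lists are determined by the signs, including zeros, of $n=N\binom{N-1}{2}$ linear functions of $M$. An arrangement of $n$ hyperplanes in $\mathbb R^s$ has at most $\sum_{i\le s}2^i\binom ni$ faces. This follows by induction, since each face that a new hyperplane cuts is replaced by three. The count is at most $(2n+1)^s\le N^{3s}$.
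\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_losses}]
\textbf{Exp-concave losses}: For a distribution $r$ on $\Y$, let $a(r)$ minimize the expected loss under $r$. We first recall a standard consequence of exp-concavity; see \cite{vaneren}. Fix an action $a$ and put $\Delta(y)=\lambda(a(r),y)-\lambda(a,y)$. Comparing $a(r)$ with $(1-\epsilon)a(r)+\epsilon a$ gives $\E_r\log(1-\epsilon+\epsilon e^{\eta\Delta})\le0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\E_re^{\eta\Delta}\le1$. By the variational formula for the divergence, for every distribution $\pi$,
\begin{equation}
\label{eq_central}
\E_{B\sim\pi}\left[\lambda(a(r),B)-\lambda(a,B)\right]\le\frac{D(\pi\|r)}{\eta}.
\end{equation}

Now follow the proof of Theorem \ref{thm_entropy}, with the same $A_S$, $r_S$, $r_{S,j}$ and $J(S)$. Let $h$ be the action of the hypothesis at position $t$, and put
\begin{equation*}
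F(S)=\E\left[\one_{A_S}\big(\lambda(a(r_S),B)-\lambda(h,B)\big)\right].
\end{equation*}
By \eqref{eq_central} with $\pi=\pi_S$, both bounds in \eqref{eq_first} hold with $J(S)/\eta$ in place of $J(S)$. The second term of \eqref{eq_split} becomes
\begin{equation*}
\E\left[\one_{A_{S\setminus j}}\big(\lambda(a(r_S),B)-\lambda(a(r_{S,j}),B)\big)\right]\le\frac1\eta\,\E\left[\one_{A_{S\setminus j}}D(r_{S,j}\|r_S)\right],
\end{equation*}
by \eqref{eq_central} with $\pi=r_{S,j}$. The third term is still at most $F(S\setminus j)$, because on $A_{S\setminus j}$ the action $a(r_{S,j})$ is optimal among all functions of $Y_S$. Thus \eqref{eq_recursion} holds with its bounds divided by $\eta$.

Let $\theta$ be the best hypothesis for $Y^N$, so that $I(\theta;Y^N)\le\log K$. Telescoping shows that for every $P$, the Bayes predictor has expected total regret at most $(2k+1)\log K/\eta$. The loss is convex and continuous, so the minimax theorem gives one learner with this bound on every sequence.

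\textbf{The $0$--$1$ loss}: Encode the outcomes and the hypotheses' predictions $h_{\theta,t}$ as $\pm1$, and put $\gamma=\sqrt{(2k+1)\log K/N}$. If $\gamma>\frac12$, a fair coin has regret at most $\gamma$. Otherwise, apply the first part with actions in $[-\gamma,\gamma]$, the loss $-\log(1+ay)$, $\eta=1$, and the hypotheses $\gamma h_{\theta,t}$. For $|u|\le\frac12$ we have $u-u^2\le\log(1+u)\le u$. Hence the resulting actions $a_t$ satisfy
\begin{equation*}
\sum_ta_ty_t\ge\gamma\sum_th_{\theta,t}y_t-2\gamma^2N
\end{equation*}
for all $\theta$ and $y^N$. Predict a random sign with mean $a_t/\gamma$. It errs with probability $(1-a_ty_t/\gamma)/2$, so the regret is at most $\gamma$.

For the lower bound, form $r$ groups, each of $g=\lfloor N/(r(k+1))\rfloor$ disjoint blocks of size $k+1$. The hypothesis $\theta\in\{\pm1\}^r$ predicts so that every block in group $i$ has product $\theta_i$, and predicts $+1$ elsewhere. Under uniform outcomes, every learner makes $N/2$ mistakes on average. The best hypothesis makes $N/2-\frac12r(k+1)\E|Z_g|$ on average, where $Z_g$ is a sum of $g$ independent random signs. By H\"older's inequality,
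\begin{equation}
\label{eq_signs}
\E|Z_g|\ge\frac{(\E Z_g^2)^{3/2}}{(\E Z_g^4)^{1/2}}\ge\sqrt{g/3}.
\end{equation}
The claim follows from $g\ge N/(2r(k+1))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_influence}]
Write $\Lambda=\log K$.

\textbf{Upper bound}: Let $Y^N\sim P$, and let $\theta$ be the best hypothesis for $Y^N$. By Lemma \ref{lem_dual}, it suffices to bound $\frac1N[H^-(P)-\E L_\theta(Y^N)]$.

Let $U=(u_1,\dots,u_N)$ be an independent uniform order of the positions. Put $Y^{(0)}=Y^N$. Obtain $Y^{(j)}$ from $Y^{(j-1)}$ by redrawing the outcome at $u_j$ from its conditional law under $P$ given the other outcomes, using fresh randomness. Given $U$, every $Y^{(j)}$ has law $P$. Define
\begin{equation*}
I_j=I\left(\theta;Y^{(j-1)}_{u_j}\,\big|\,Y^{(j-1)}_{\setminus u_j},U\right),\qquad\phi_{j-1}=\E\,\ell_{\theta,u_j}(Y^{(j-1)}),
\end{equation*}
where the subscript $\setminus u_j$ denotes all the other positions. The redrawn outcome is conditionally independent of $\theta$, so $I_j=I(\theta;Y^{(j-1)}|U)-I(\theta;Y^{(j)}|U)$. Hence $\sum_jI_j\le\Lambda$. Also $\phi_0=\frac1N\E L_\theta(Y^N)$. Since conditional entropy is at most the expected log-loss,
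\begin{equation}
\label{eq_gibbs}
\frac{H^-(P)}{N}=I_j+H\left(Y^{(j-1)}_{u_j}\,\big|\,Y^{(j-1)}_{\setminus u_j},\theta,U\right)\le I_j+\phi_{j-1}.
\end{equation}

The pair $(\theta,Y^{(j)})$ depends on the order only through $u_1,\dots,u_j$. By symmetry of the remaining positions, for $1\le j<N$,
\begin{equation*}
(N-j)(\phi_j-\phi_{j-1})=\E\sum_{i>j}\left[\ell_{\theta,u_i}(Y^{(j)})-\ell_{\theta,u_i}(Y^{(j-1)})\right].
\end{equation*}
Condition on $U$, $\theta$ and $Y^{(j-1)}_{\setminus u_j}$. Then $\sum_{i>j}\ell_{\theta,u_i}$ is a function of the outcome at $u_j$, with values in an interval of length $\sigma$. The divergence of the conditional law of the old outcome from that of the new one has mean $I_j$. By Pinsker's and Jensen's inequalities,
\begin{equation}
\label{eq_drift}
\phi_j-\phi_{j-1}\le\frac{\sigma}{N-j}\sqrt{I_j/2}.
\end{equation}

Let $x=\min\{N/2,\ (N/\sigma)^{2/3}\Lambda^{1/3}\}$, and choose $j\le\lceil x\rceil$ with $I_j\le\Lambda/x$. Sum \eqref{eq_drift} over the first $j-1\le x$ steps and apply the Cauchy--Schwarz inequality. Together with \eqref{eq_gibbs}, this gives
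\begin{equation*}
\frac{H^-(P)}{N}-\phi_0\le\frac\Lambda x+\frac{\sigma\sqrt{2x\Lambda}}{N}\le\max\left\{\frac{2\Lambda}N,\left(\frac{\sigma\Lambda}N\right)^{2/3}\right\}+\sqrt2\left(\frac{\sigma\Lambda}N\right)^{2/3}.
\end{equation*}
Our assumptions give $\Lambda/N\le\sigma\Lambda/N\le1$, so the right side is at most $4(\sigma\Lambda/N)^{2/3}$.

\textbf{Lower bound}: Encode the outcomes as $\pm1$. Put
\begin{equation*}
r=\lfloor\log_2K\rfloor,\qquad g=\left\lfloor\left(\frac{N}{r\sigma}\right)^{2/3}\right\rfloor,\qquad b=\lfloor\sigma\sqrt g\rfloor,\qquad\epsilon=\frac1{4\sqrt g}.
\end{equation*}
Then $r,g,b\ge1$ and $rgb\le N$. Form $r$ groups, each of $g$ disjoint blocks of size $b$. For $\theta\in\{\pm1\}^r$ and a position $t$ in a block $C$ of group $i$, define
\begin{equation*}
p_{\theta,t}(y_t|y^{N\setminus t})=\frac12\Big(1+\epsilon\,\theta_i\prod_{j\in C}y_j\Big).
\end{equation*}
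At the other positions, predict $\frac12$. The total influence is $(b-1)\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon b\le\sigma$.

Under the uniform distribution, the block products are independent random signs and $H^-=N\log2$. By Lemma \ref{lem_dual}, the bound $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, and \eqref{eq_signs},
\begin{equation*}
NR^*_{loo}\ge N\log2-\E\min_\theta L_\theta\ge rb\left(\epsilon\sqrt{g/3}-\epsilon^2g\right)=rb\left(\frac1{4\sqrt3}-\frac1{16}\right)\ge\frac{rb}{13}.
\end{equation*}
Rounding down loses at most a factor of two in each of $r$, $g$ and $b$. Hence
\begin{equation*}
\frac{rb}N\ge\frac1{2\sqrt2}\left(\frac{\sigma r}N\right)^{2/3},\qquad r\ge\frac{\Lambda}{2\log2}.
\end{equation*}
Since $13\cdot2\sqrt2\cdot(2\log2)^{2/3}<50$, the lower bound follows.
\end{IEEEproof}

\end{document}
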